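# Complex Spacing Ratios: A Sharp Transition Within an Integrable, Localized Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flat distribution of complex spacing ratios is widely read as the signature of integrability or localization in non-Hermitian many-body systems. We locate the limit of this criterion in an XX chain with loss at one end. The fields are independent Gaussians, and the squared hoppings and the loss rate are independent gamma variables of shape $c$. For every $c$, the chain is a free-fermion model with positive Lyapunov exponent. Let $s$ be the entropy per site of a sector with filling in $(0,1)$. First, we prove that the disorder-averaged ratio distribution becomes flat in the thermodynamic limit if $cs>1$. Second, if $cs<1$, we prove that it converges to a different law, with $\langle-\log|z|\rangle=1/(1+cs)$. This is the value for uncorrelated levels in the fractional dimension $1+cs$. The critical case $cs=1$ is not treated. For the Liouvillian of the same chain, in any fixed magnetization sector and for every $c$, we show that the ratios are real with probability tending to one.

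## I. Introduction

Level statistics test whether a quantum system is regular or chaotic. For dissipative systems, Grobe, Haake, and Sommers [1] associated regular dynamics with uncorrelated points in the plane and chaotic dynamics with Ginibre statistics. The correspondence has since been tested on Liouvillians [2] and on disordered non-Hermitian Hamiltonians [3].

Sá, Ribeiro, and Prosen [4] supplied a test that needs no unfolding, the complex ratio of the spacings from a level to its two nearest neighbors. They showed that independent, uniformly distributed levels give a flat distribution in the unit disk, and they computed the radial law $d\,r^{d-1}$ for such levels in $d$ dimensions. They found approximately flat distributions numerically in integrable and localized chains, and proposed the ratio as a detector of integrability and an order parameter for ergodicity breaking. Reference [5] reviews the later literature.

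The known limitations mostly concern the chaotic side. Ginibre-like statistics can appear without classical chaos [6], or through the spectral sensitivity of non-normal operators [7]. On the regular side, numerical work continues to find planar Poisson statistics for free fermions [8]. Two questions remain. Can the flat law be derived for a local many-body Hamiltonian? Must it hold when the model is both integrable and localized, with ordinary independent disorder? We know of no earlier rigorous answer to either.

In this paper, we answer both questions in one chain and find the exact boundary between the two answers. On both sides of it, the neighbors of a typical level form a Poisson process conditionally on their local intensity. What changes is the intensity. Past the boundary, the many-body decay rates remain fractal at the scale of the level spacing, so the local density does not cancel from the ratio. The example differs from the disordered model of Ref. [4], which has interactions and gain or loss on every site, and does not contradict the data there.

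We use several earlier ideas. The factorial-moment method for sums of random numbers comes from work on the local random energy model [9]. The competition between entropy and contraction is familiar from random Bernoulli convolutions [10]. Resonance widths of localized chains are known to be roughly uniform on a logarithmic scale [11]. Our disorder is the thermal ensemble of the Toda Lax matrix, whose density of states is known [12,13] and whose half-line spectral measure is a Dirichlet process [14].

Section II states the results. Section III reduces them to one lemma and three propositions, and Sec. IV applies these to the Hamiltonian and the Liouvillian. Section V concludes. The lemma and the propositions are proved in Appendices A–C.

## II. Overview and main results

For a level $\lambda$ with nearest neighbor $\lambda^{\rm NN}$ and next-to-nearest neighbor $\lambda^{\rm NNN}$, the complex spacing ratio is

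$$z=\frac{\lambda^{\rm NN}-\lambda}{\lambda^{\rm NNN}-\lambda},\qquad r=|z|.$$

We consider

$$H=\sum_{\ell=1}^{N-1}J_\ell(\sigma^+_\ell\sigma^-_{\ell+1}+\sigma^-_\ell\sigma^+_{\ell+1})+\sum_{\ell=1}^N h_\ell\,\sigma^+_\ell\sigma^-_\ell-i\gamma\,\sigma^+_1\sigma^-_1. \tag{1}$$

All parameters are independent. The $h_\ell$ are standard Gaussians. The $J_\ell^2$ and $\gamma$ have density $u^{c-1}e^{-u}/\Gamma(c)$ on $(0,\infty)$, and $J_\ell>0$. Large $c$ means weak disorder.

We work in the sector with $D$ particles, where $D/N\to\nu\in(0,1)$, and set

$$s=-\nu\log\nu-(1-\nu)\log(1-\nu),\qquad d=\min(2,1+cs).$$

Let $\varrho^{(N)}$ be the law of $z$ for a uniformly chosen level of this sector, averaged over the disorder.

**Theorem 1.** *If $cs\ne1$, then $\varrho^{(N)}$ converges weakly to a law $\varrho_{c,\nu}$.*

*(a) If $cs>1$, then $\varrho_{c,\nu}$ is flat in the unit disk.*

*(b) If $cs<1$, then $\varrho_{c,\nu}$ is the law of the ratio at the origin for a Poisson process with random intensity $\mathsf m(dx)\,dy$, where $\mathsf m$ is given in Proposition 4. This law is not flat.*

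*In both cases,*

$$\int(-\log r)\,d\varrho_{c,\nu}=\frac1d. \tag{2}$$

The radial law $d\,r^{d-1}$ of Ref. [4] also gives the value $1/d$. In this sense, the spectrum has effective dimension $d$. At the fillings $1/2$, $1/3$, and $1/5$ studied in Ref. [4], the transition occurs at $c\approx1.44$, $1.57$, and $2.00$, respectively. However weak the disorder, the flat law fails at sufficiently low filling.

The failure is stronger for the Liouvillian. Let $\mathcal L$ be the Lindblad generator whose Hamiltonian is the Hermitian part of Eq. (1) and whose jump operators are $\sqrt{\gamma^\pm}\,\sigma_1^\pm$, with $\gamma^++\gamma^-=2\gamma$. It conserves the difference $q$ between the particle numbers of ket and bra.

**Theorem 2.** *For every $c>0$ and every fixed integer $q$, the ratio at a uniformly chosen level of $\mathcal L$ in sector $q$ is real with probability tending to one.*

The following heuristic explains the threshold in Theorem 1. About $ct$ single-particle modes have decay rates above $e^{-t}$, and each carries entropy $s$. At resolution $e^{-t}$, the many-body decay rates therefore occupy about $\min(e^t,e^{cst})$ cells, while the energies fill an interval. The spectrum then has dimension $d$, and its level spacing is $e^{-\tau N}$ with

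$$\tau=s/d.$$

## III. Analytical results: rapidities and local intensity

We write "whp" for "with probability tending to one." Random error terms are understood in probability, and $C$ denotes constants independent of $N$.

### A. Rapidities

Let $\mathsf T$ be the Jacobi matrix with diagonal $h_\ell$ and off-diagonal $J_\ell$. The *rapidities* $\zeta_j=b_j-ia_j$, with $a_j>0$, are the eigenvalues of $\mathsf T-i\gamma e_1e_1^{\mathsf T}$, labeled at random. By the Jordan–Wigner transformation, the levels of $H$ are

$$\lambda(n)=n\cdot b-i\,n\cdot a,\qquad n\in\Omega=\Big\{n\in\{0,1\}^N:\sum_jn_j=D\Big\}.$$

**Lemma 1.** *Put $\epsilon=N^{-30}$. Up to an error $o(1)$ in total variation, the rapidities can be represented as*

$$a_j=a_j^0(1+\epsilon g_j'),\qquad b_j=b_j^0+\epsilon g_j, \tag{3}$$

*where $g$ and $g'$ are independent standard Gaussian vectors, independent of $(a^0,b^0)$. Whp, $0<a_j^0\le\log N$ and $|b_j^0|\le\log N$ for all $j$. Write $t_j^0=-\log a_j^0$.*

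*(i) There is a $\sigma$-field $\mathcal G$, independent of $(g,g')$, that determines $b^0$, the set $A=\{j:t^0_j>20\log N\}$, and the $t_j^0$ outside $A$. Given $\mathcal G$, the $t_j^0$ with $j\in A$ are independent and uniform on intervals $(20\log N,L_j)$.*

*(ii) Uniformly in $u\geq0$, we have $N^{-1}\#\{j:t_j^0\le uN\}\to F(u)$. The function $F$ is continuous, concave, and less than $1$. Moreover, $F(u)=cu$ on $[0,u_0]$ for some $u_0>1/(2c)$.*

We use the representation (3) from now on. Part (ii) gives $F(s/2)>1/2$ if $cs>1$, and $\tau<u_0$ if $cs<1$. In both cases,

$$\tau+\min\{\tau,sF(\tau)\}=s. \tag{4}$$

### B. The intensity seen from a reference level

Let $B=\{j:t_j^0>N\}$. Whp, $|B|\ge\alpha N$ for some constant $\alpha>0$. Since $\tau<1$, the decay rates in $B$ are negligible on the scale of the level spacing. Their energies will supply the randomness that makes the levels independent.

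A common translation and rotation does not change the ratios. We may therefore use the coordinates

$$x(n)=n\cdot a,\qquad y(n)=n\cdot b-\epsilon\nu'\sum_{j\in B}g_j,\qquad \nu'=\frac{3D+1}{3N}.$$

Note that $\nu'\notin\{0,\frac12,1\}$. The vector $g_B$ enters $y(n)$ only through $\epsilon\,v(n)\cdot g_B$, where $v(n)=(n_j-\nu')_{j\in B}$.

Let $\mathcal K$ be the $\sigma$-field of all the disorder variables except $g_B$. Given $\mathcal K$, the variable $y(n)$ has a Gaussian density $p_n$ with variance of order $\epsilon^2N$. Choose $\bar n$ uniformly in $\Omega$ and put

$$Y=y(\bar n),\qquad M=\sum_{n\in\Omega}p_n(Y),\qquad \mu(n)=p_n(Y)/M.$$

Given $\mathcal K$ and $Y$, the reference configuration $\bar n$ has law $\mu$. Both $M$ and $\mu$ depend only on $b^0$, $B$, $g_{B^c}$, and $Y$. For a length $\delta$, define the *local intensity*

$$\mathsf m_N(I)=M\delta\;\mu\{n:x(n)-x(\bar n)\in\delta I\}.$$

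Convergence of measures below is convergence in law in the vague topology.

**Proposition 2.** *Let $cs\neq1$. Let $\delta=e^{-\tau N+o(N)}$ depend only on $\mathcal K$, $Y$, $\bar n$, and independent auxiliary variables. Suppose that $\mathsf m_N$ converges to an almost surely nonzero measure $\mathsf m$. Then the ratio at $\bar n$ converges in law to the ratio at the origin for a Poisson process of intensity $\mathsf m(dx)\,dy$.*

**Proposition 3.** *If $cs>1$, there is such a $\delta$ for which $\mathsf m_N$ converges to Lebesgue measure.*

For $cs<1$, take a Poisson process $(t_i)$ of rate $c$ on $(0,\infty)$, with independent Bernoulli($\nu$) marks $\bar\omega_i$. Define

$$\Phi_*(t)=t-\sum_{t_i\le t}\log\big[\nu^{\bar\omega_i}(1-\nu)^{1-\bar\omega_i}\big],\qquad \vartheta_h=\inf\{t:\Phi_*(t)>h\},$$

$$\mathsf m^h(I)=e^{h-\vartheta_h}\,\mathbb P_\omega\Big\{\sum_i(\omega_i-\bar\omega_i)e^{\vartheta_h-t_i}\in I\Big\}. \tag{5}$$

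Here $\mathbb P_\omega$ acts only on a fresh Bernoulli($\nu$) sequence $\omega$. Thus $\mathsf m^h$ is a random Bernoulli convolution, magnified around one of its typical points.

**Proposition 4.** *If $cs<1$, then $\mathsf m^h$ converges as $h\to\infty$ to an almost surely nonzero measure $\mathsf m$. There is a $\delta$ as in Proposition 2 for which $\mathsf m_N$ converges to $\mathsf m$. The Poisson process of intensity $\mathsf m(dx)\,dy$ has $\langle-\log r\rangle=1/(1+cs)$ at the origin.*

## IV. Physical applications

### A. Disordered chain with a lossy end

*Proof of Theorem 1.* For $cs>1$, Propositions 2 and 3 give the ratio law of a homogeneous Poisson process. This law is flat [4] and has $\langle-\log r\rangle=1/2$. For $cs<1$, Propositions 2 and 4 give part (b) and Eq. (2). Since $1/(1+cs)>1/2$, the limit is not flat. ∎

The Lyapunov exponent of $\mathsf T$ exceeds $1/(4c)$ at every energy (Appendix A.4). The transition therefore involves neither integrability breaking nor delocalization.

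### B. Liouvillian with one bath

The jump operators are linear in the fermions, so $\mathcal L$ is quadratic [15]. Its adjoint does not raise the degree of even fermionic polynomials, or of odd ones multiplied by the parity operator. On the leading degree, it acts through the one-body matrix and its conjugate. The levels of $\mathcal L$ are therefore

$$-(n+n')\cdot a-i(n-n')\cdot b,\qquad n,n'\in\{0,1\}^N,\qquad q=\sum_j(n_j-n_j').$$

*Proof of Theorem 2.* By Lemma 1(ii), whp a positive fraction of the modes have $a_j\le e^{-3N}$. The sector contains at least $4^N/N$ levels. All but an exponentially small fraction of them therefore have $n_j=n_j'$ on at least two such modes. Flipping both occupations on one of these modes gives another level of the sector within distance $2e^{-3N}$. Hence both nearest neighbors lie within this distance.

On the other hand, Eq. (3) gives $\mathbb P(|k\cdot b|\le e^{-2N})\le e^{-2N}/\epsilon$ for each nonzero $k\in\{0,\pm1,\pm2\}^N$. Since $5^Ne^{-2N}/\epsilon\to0$, whp any two distinct imaginary parts differ by more than $e^{-2N}$. Both neighbors thus have the same imaginary part as the reference level, and $z$ is real. ∎

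## V. Conclusions and outlook

In the chain (1), the flat law holds for $cs>1$ and fails for $cs<1$, although the chain is integrable and localized throughout. A non-flat ratio distribution therefore does not certify chaos, and a sharp change in it need not signal ergodicity breaking. The logarithmic moment (2) is a useful additional diagnostic, because here it measures the dimension of the spectrum.

We have not treated the line $cs=1$, other disorder distributions, or interactions. Theorem 1 concerns the disorder average and makes no claim about individual samples. We expect the flat law to require, more generally, that over half of the single-particle decay rates exceed $e^{-sN/2}$. This is the condition $F(s/2)>1/2$ used here.

## Appendix A: Joint law of the rapidities

We prove Lemma 1.

### 1. Exact densities

Let $E_k$ and $\phi_k$ be the eigenvalues and normalized eigenvectors of $\mathsf T$, and put $W_k=\gamma\phi_k(1)^2$. Let $P(\zeta)=\prod_k(\zeta-E_k)$ and $Q(\zeta)=\prod_j(\zeta-\zeta_j)$. Then

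$$Q(\zeta)=P(\zeta)\Big(1+i\sum_k\frac{W_k}{\zeta-E_k}\Big). \tag{A1}$$

Up to labeling and null sets, both $(E,W)\in\mathbb R^N\times(0,\infty)^N$ and $(b,a)\in\mathbb R^N\times(0,\infty)^N$ are bijective coordinates for the disorder. The Jacobians are known [16; 17, Lemma 6 and Eq. (4.23)]:

$$dh\,d\log J\,d\log\gamma\ \propto\ dE\,d\log W=\prod_{j<k}\Big|\frac{\zeta_j-\zeta_k}{\zeta_j-\bar\zeta_k}\Big|^2db\,d\log a.$$

We also have

$$I:=\frac1{\gamma\prod_\ell J_\ell^2}=\sum_k\frac1{W_kP'(E_k)^2}=\frac1\pi\int_{\mathbb R}\frac{dE}{|Q(E)|^2}. \tag{A2}$$

The sum follows from $\phi_k(1)\phi_k(N)=\prod_\ell J_\ell/P'(E_k)$ and $\sum_k\phi_k(N)^2=1$. The integral follows from Plancherel's theorem for the $(1,N)$ resolvent entry $\prod_\ell J_\ell/Q$. Indeed, a particle started at site $N$ is eventually absorbed, at rate $2\gamma$ times its probability of being at site 1.

In logarithmic variables, the disorder density is proportional to $I^{-c}\exp(-\gamma-\frac12\operatorname{tr}\mathsf T^2)$. With respect to $dE\,d\log W$ and $db\,d\log a$, the densities are thus proportional, respectively, to

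$$I^{-c}\exp\Big(-\sum_kW_k-\tfrac12\sum_kE_k^2\Big), \tag{A3}$$

$$I^{-c}\exp\Big(-\sum_ja_j-\tfrac12\sum_jb_j^2-\sum_{j<k}a_ja_k\Big)\prod_{j<k}\Big|\frac{\zeta_j-\zeta_k}{\zeta_j-\bar\zeta_k}\Big|^2. \tag{A4}$$

### 2. Separation and stability under noise

Minami's estimate [18] applies to any fixed Hermitian matrix plus an independent Gaussian diagonal. It bounds the expected number of pairs of eigenvalues in an interval $U$ by $C(N|U|)^2$. Hence, whp, $\|\mathsf T\|+\gamma\le\log N$ and all gaps of $\mathsf T$ exceed $N^{-3}$.

Call a mode *narrow* if $a_j<N^{-20}$, and *broad* otherwise. Write

$$Q(\zeta)=\frac{P(\zeta)}{\zeta-E_k}\big[(\zeta-E_k)f_k(\zeta)+iW_k\big],\qquad f_k(\zeta)=1+i\sum_{l\ne k}\frac{W_l}{\zeta-E_l}.$$

We have $1\le|f_k(E_k)|\le N^4$. On the disk $|\zeta-E_k|\le N^{-7}$, both $f_k$ and the derivative of the bracket equal $f_k(E_k)(1+o(1))$. This disk therefore contains at most one rapidity. By Rouché's theorem, it contains a narrow one if $W_k\le N^{-21}$.

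Conversely, the real part of Eq. (A1) at a root gives $a_j\sum_kW_k/|\zeta_j-E_k|^2=1$. Every narrow rapidity thus lies within $N^{-9}$ of some $E_k$. It is at least $N^{-8}$ away from all other rapidities, and

$$\log|Q'(\zeta_j)|=\log|P'(E_k)|+O(\log N). \tag{A5}$$

Now let $\zeta_j$ be broad, and fix the other rapidities. Its conditional Lebesgue density is the subharmonic function $\prod_{k\ne j}|\zeta_j-\zeta_k|^2$ times a factor with logarithmic gradient $O(N^{21})$. Averaging over a disk of radius $N^{-22}$ bounds this density by $N^{44}$. It follows that whp all rapidities are $N^{-24}$-separated.

Fix $g,g'$ with entries at most $N$ in modulus. The map (3) is a translation in $(b,\log a)$, and it moves each rapidity by at most $N^{-28}$. By the separation, the factors of Eq. (A4) other than $I^{-c}$ change by $1+o(1)$.

For $I$, substitute $E\mapsto E+\chi(E)$ in Eq. (A2), where $\chi$ interpolates linearly the displacements of the narrow $b_j$ and is constant beyond them. Then $|\chi|\le N^{-29}$ and $|\chi'|\le2N^{-20}$. Each factor $|E-\zeta_j|$ changes by $1+O(N^{-8})$, so $I$ changes by $1+o(1)$. The map (3) therefore preserves the law up to $o(1)$ in total variation, uniformly in such $g,g'$.

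### 3. Conditional independence

Put $\zeta_j^\circ=b_j$ for narrow modes and $\zeta_j^\circ=\zeta_j$ for broad ones. Whp, $|\zeta_j^\circ|\le\log N$ for all $j$, and each narrow $\zeta_j^\circ$ is $N^{-8}/2$-separated from the others. Fix such a $\zeta^\circ$.

As the narrow $a_j$ range over $(0,N^{-20})$, the factors of Eq. (A4) other than $I^{-c}$ are constant up to $1+o(1)$. Splitting the integral (A2) at distance $N^{-12}$ from the narrow $b_j$ gives, uniformly,

$$I=(1+o(1))\tilde I,\qquad \tilde I=I_0(\zeta^\circ)+\sum_{j\ \rm narrow}\frac1{a_jq_j},\qquad q_j=\prod_{k\ne j}|b_j-\zeta_k^\circ|^2,$$

with $I_0\ge0$.

Define $(a^0,b^0)$ by sampling $\zeta^\circ$ conditioned on the above event, and then giving the narrow $\log a_j^0$ a density proportional to $\tilde I^{-c}$. This changes the law by $o(1)$ in total variation.

Introduce $S=G/\tilde I$, where $G$ is an independent gamma variable of shape $c$. The joint density is proportional to $S^{c-1}e^{-S\tilde I}$. Given $\zeta^\circ$ and $S$, the narrow $t_j^0$ are therefore independent, with densities proportional to

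$$\exp(-e^tS/q_j),\qquad t>20\log N. \tag{A6}$$

A decreasing density on a half-line is a mixture of uniform densities with the same left endpoint. Adding the mixing variables $L_j$ to $(\zeta^\circ,S)$ defines $\mathcal G$ and proves part (i).

### 4. The profile $F$

We use the following known results [12, Eqs. (3.17), (3.34), (5.1); 13]. Let

$$\rho_c(E)=\frac{\Gamma(c)\,e^{-E^2/2}}{\sqrt{2\pi}}\,\Big|\int_0^\infty t^{c-1}e^{-t^2/2+iEt}dt\Big|^{-2}.$$

This density has mass $c$. The empirical spectral measure of $\mathsf T$ converges to the density $\mathcal N=\partial_c\rho_c$, and

$$\log\rho_c(E)=-\tfrac12E^2+2\int\log|E-E'|\,\rho_c(E')\,dE'-\log\big(\sqrt{2\pi}\,\Gamma(c)\big). \tag{A7}$$

The constant is fixed by the limit $E\to\infty$. The periodic matrices used in those references differ from $\mathsf T$ by a perturbation of rank two.

Write the squared modulus as an integral over $(t,t')$, and substitute $u=t-t'$ and $p=tt'$. The Jacobian factor is

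$$(u^2+4p)^{-1/2}=(2\pi)^{-1/2}\int_0^\infty w^{-1/2}e^{-w(u^2+4p)/2}dw.$$

Integrating over $u$ and $p$ and setting $1+2w=e^x$ yields

$$\frac1{\rho_c(E)}=\sqrt{2\pi}\int_0^\infty\frac{\exp\big(-cx+\frac12E^2\tanh\frac x2\big)}{\sqrt{1-e^{-2x}}}\,dx. \tag{A8}$$

Put $\psi=\Gamma'(c)/\Gamma(c)=\mathbb E\log J_\ell^2$. Differentiating Eq. (A7) in $c$ gives

$$\Lambda(E):=2\int\log|E-E'|\,\mathcal N(E')\,dE'-\psi=\partial_c\log\rho_c(E)=\frac{\mathcal N(E)}{\rho_c(E)}.$$

By the Thouless formula, $\Lambda$ is twice the Lyapunov exponent.

By Eq. (A8), $\Lambda(E)$ is the mean of $x$ under the normalized integrand. Increasing $E^2$ tilts this weight by an increasing function of $x$. At $E=0$, the weight is $x^{-1/2}e^{-cx}$ times a strictly increasing function. Hence

$$\Lambda(E)\ge u_0:=\Lambda(0)>\frac1{2c}.$$

The law of large numbers gives $N^{-1}\log I\to-\psi$, and so $N^{-1}\log S\to\psi$. For all but $o(N)$ indices $k$,

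$$N^{-1}\log P'(E_k)^2=\Lambda(E_k)+\psi+o(1). \tag{A9}$$

This follows from convergence of the spectral measure. The bound $\mathbb E\operatorname{tr}\mathsf T^2\le CN$ controls large energies. Minami's estimate controls the logarithmic singularity, since in a bounded energy range the expected number of pairs within distance $u$ is at most $CN^2u$.

Next, let $I_k$ be the sum in Eq. (A2) without its $k$th term, and put $R_k=P'(E_k)^2I_k$. We have $I_k\ge I/2$ for all but at most one $k$. Thus $R_k\ge e^{u_0N/2}$ for all but $o(N)$ indices.

By Eq. (A3), the conditional density of $\log W_k$, given all the other coordinates, is proportional to $e^{-W_k}[1+(W_kR_k)^{-1}]^{-c}$. When $R_k\ge e^{u_0N/2}$, it assigns probability $O(\log N/N)$ to $W_k>N^{-21}$. All but $o(N)$ modes are therefore narrow.

Equations (A5) and (A9) now give $N^{-1}\log(q_j/S)=\Lambda(b_j)+o(1)$ for all but $o(N)$ modes. By Eq. (A6), the corresponding $t_j^0/N$ are conditionally independent and asymptotically uniform on $(0,\Lambda(b_j))$. Consequently,

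$$F(u)=\int\min\{1,u/\Lambda\}\,\mathcal N\,dE=\int\min\{\Lambda,u\}\,\rho_c\,dE.$$

This function is concave and equals $cu$ for $u\le u_0$. It is less than one because $\Lambda$ is unbounded. This proves part (ii). ∎

## Appendix B: Conditionally uncorrelated levels

### 1. Preliminaries

Let $\Pi$ be the product Bernoulli($D/N$) measure on $\{0,1\}^N$. For a set $S$ of modes, $\Pi(n_S)$ denotes the marginal probability of $n_S$. On $\Omega$, the measure $\Pi$ takes a constant value $\Pi_0=e^{-sN+o(N)}$, and $\Pi(\Omega)\ge1/(N+1)$.

The quantity $M/|\Omega|$ is the conditional density of $Y$ evaluated at $Y$. It is at most $N^C$. Since $|Y|\le N^2$ whp, it is also at least $N^{-3}$ whp. Thus, whp,

$$N^{-C}\le M\Pi_0\le N^C,\qquad \mu\le N^C\Pi. \tag{B1}$$

Call $n$ *typical* if $|\sum_{j\in S}(n_j-D/N)|\le N^{3/5}$ for $S=B$ and for every set $S=\{j:t_j^0\le t\}$. By Hoeffding's inequality and Eq. (B1), atypical configurations have superpolynomially small probability under $\Pi$, under $\mu$, and under the uniform law on $\Omega$. For typical $n$, uniformly in $t$,

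$$\Pi\big(n_{\{j:t_j^0\le t\}}\big)=e^{-sNF(t/N)+o(N)}, \tag{B2}$$

where $F(u)=0$ for $u<0$.

We also use the weak maximal inequality on the line. Let $\mu'$ be a finite measure on configurations, determined by $\mathcal K$ and $Y$. Then

$$\mathbb P\Big(\sup_{R>0}\frac{\mu'\{n:|x(n)-x(\bar n)|\le R\}}{\mu\{n:|x(n)-x(\bar n)|\le R\}}>\beta\ \Big|\ \mathcal K,Y\Big)\le\frac{2\|\mu'\|}\beta. \tag{B3}$$

In particular, deleting such a set of $\mu$-mass $o(1)$ does not change the limit of $\mathsf m_N$.

### 2. Removing close pairs

Put $\delta_1=e^{-(\tau-\eta)N}$, with $0<\eta<s\alpha/4$. Call $n$ *crowded* if some other $n'\in\Omega$ has $n'_B=n_B$ and $|\lambda(n)-\lambda(n')|\le\delta_1$. This property does not depend on $g_B$.

Fix $(a^0,b^0)$ and a typical $n$. Classify the possible $n'$ by the mode $j$ of largest $a_j^0$ at which they differ from $n$, and write $t_j^0=uN$. By Eq. (B2), each class contains at most

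$$\exp N\,[\,s-s\alpha-sF(u)+o(1)\,]$$

configurations. By Eq. (3), each is within $\delta_1$ of $\lambda(n)$ with probability at most $(\delta_1/\epsilon)\min\{1,\delta_1e^{uN}/\epsilon\}$.

Concavity and monotonicity of $F$ give $sF(u)+(\tau-u)_+\ge\min\{\tau,sF(\tau)\}$. By Eq. (4), $n$ is therefore crowded with probability at most $\exp N[2\eta-s\alpha+o(1)]$.

Crowded levels thus form a superpolynomially small fraction of $\Omega$ whp, and their $\mu$-mass is $o(1)$. A point in the plane is one of the two nearest neighbors of at most 12 other points, two in each $60^\circ$ sector. Deleting the crowded levels therefore changes the ratio law by $o(1)$. We delete them from now on.

### 3. Factorial moments

Condition on $\mathcal K$, $Y$, $\bar n$, and $\delta$. We may assume that $\bar n$ is typical and that $Y$ is within $\log N$ standard deviations of the mean of $p_{\bar n}$. Fix $L$ and consider the window

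$$|x-x(\bar n)|\le L\delta,\qquad|y-Y|\le L\delta.$$

Distinct levels in this window have distinct patterns $n_B$.

Changing $n_B$ moves $x(n)$ by at most $2Ne^{-N}<L\delta$. Use Eq. (B3) with $\mu'=\Pi$ and $\beta=N$, together with Eq. (B1) and tightness of $\mathsf m_N[-2L,2L]$. Whp, every pattern $\omega\in\{0,1\}^B$ then satisfies

$$\#\{n\in\Omega:n_B=\omega,\ |x(n)-x(\bar n)|\le L\delta\}\le\frac{\Pi(\omega)}{\Pi_0}\,\Pi\{n:|x(n)-x(\bar n)|\le2L\delta\}\le\frac{N^C\Pi(\omega)}\delta. \tag{B4}$$

Call a tuple $(n^1,\dots,n^k)$ *generic* if each of the $2^{k+1}$ possible columns $(\bar n_j,n^1_j,\dots,n^k_j)$ occurs on $B$ a number of times within $N^{2/3}$ of its Bernoulli expectation. By Hoeffding's inequality and Eq. (B4), the number of nongeneric $k$-tuples satisfying the $x$-constraint is at most

$$N^C\delta^{-k}e^{-N^{1/3}/2}. \tag{B5}$$

For a generic tuple, the Gram matrix of $v(\bar n),v(n^1),\dots,v(n^k)$ is a scalar multiple of $\mathbb 1+O(N^{-1/3})$. In the window, the conditional density of $(y(n^1),\dots,y(n^k))$ is therefore

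$$(1+o(1))\prod_{i=1}^kp_{n^i}(Y)+O\big(e^{-(\log N)^2/4}\big).$$

To check this, compare the Gaussian exponents when all standardized deviations are at most $\log N$. Otherwise, both densities are bounded by the error term.

Sum this formula using Eqs. (B3)–(B5). The expected number of generic tuples whose $i$th member lies in the rescaled rectangle $I_i\times I_i'$ is

$$\prod_{i=1}^k\mathsf m_N(I_i)\,|I_i'|+o(1). \tag{B6}$$

It remains to bound the nongeneric tuples in the window. If the vectors $v(\bar n),v(n^1),\dots,v(n^k)$ are linearly independent, their Gram determinant is at least $(3N)^{-2(k+1)}$. The conditional density is then at most $N^C$. By Eq. (B5), such nongeneric tuples contribute $o(1)$.

If the vectors are dependent, choose a maximal independent subfamily containing $v(\bar n)$, with $l+1$ members. We claim that it is nongeneric. Otherwise, all columns would occur in it, and a further vector $v(n)$ in its span would give an affine map

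$$(\omega_0,\dots,\omega_l)\mapsto\nu'+\sum_ic_i(\omega_i-\nu')$$

from $\{0,1\}^{l+1}$ to $\{0,1\}$. Such a map is a constant, a coordinate, or one minus a coordinate. Since $\nu'\notin\{0,\frac12,1\}$, it must be a coordinate. This contradicts distinctness of the patterns.

The span contains at most $2^{l+1}$ vectors $v(n)$, and each belongs to at most one level in the window. Each subfamily therefore has boundedly many completions. Dependent tuples contribute $o(1)$ by the previous case.

Thus Eq. (B6) gives all conditional factorial moments. They are those of a Poisson process, so the rescaled levels converge to the Poisson process with random intensity $\mathsf m(dx)\,dy$. Almost surely, this process has infinitely many points, with distinct nonzero moduli. The ratio is continuous at such configurations, which proves Proposition 2. ∎

## Appendix C: The local intensity

### 1. Flat phase

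Let $cs>1$. Since $F$ is concave and $F(s/2)>1/2$, there is $\kappa\in(0,1)$ with

$$sF(u)\ge(1+3\kappa)u\qquad\text{for }0\le u\le s/2+\kappa.$$

Let $\rho$ be the image under $x$ of $\mu$ restricted to typical configurations. Since $\mu$ does not depend on $g'$,

$$\mathbb E_{g'}|\hat\rho(\xi)|^2\le\sum_{n,n'\ \rm typical}\mu(n)\mu(n')\exp\Big[-\tfrac12\epsilon^2\xi^2\sum_j(n_j-n_j')^2(a_j^0)^2\Big].$$

Pairs that differ on a mode with $a_j^0\ge N/(\epsilon|\xi|)$ contribute at most $e^{-N^2/2}$. Equations (B1) and (B2) bound the mass of the remaining pairs. Hence

$$\mathbb E_{g'}|\hat\rho(\xi)|^2\le e^{o(N)}(1+|\xi|)^{-1-3\kappa}\qquad\text{for }|\xi|\le e^{(s/2+\kappa)N}.$$

Let $f$ be the convolution of $\rho$ with a Gaussian of standard deviation $w=Ne^{-(s/2+\kappa)N}$. The Gaussian suppresses the remaining frequencies. Thus $\|f\|_{H^\kappa}\le e^{o(N)}$ whp, and

$$\|f\|_2\le e^{o(N)},\qquad\|f(\cdot+u)-f\|_2\le e^{o(N)}|u|^\kappa.$$

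Put $\tilde x=x(\bar n)+wZ$, with $Z$ an independent standard Gaussian. On the event that $\bar n$ is typical, $\tilde x$ has conditional density $f$. The bound on $\|f\|_2$ gives $f(\tilde x)\le e^{o(N)}$ whp. Since $|\tilde x|\le N^2$ whp, we also have $f(\tilde x)\ge N^{-3}$ whp.

On the same event, Cauchy–Schwarz bounds the conditional expectation of $|f(\tilde x+u)-f(\tilde x)|$ by $e^{o(N)}|u|^\kappa$. Summing over dyadic scales gives, whp,

$$\sup_{R\le e^{-sN/4}}\frac1R\int_{-R}^R|f(\tilde x+u)-f(\tilde x)|\,du\le e^{-\kappa sN/8}.$$

Choose $\delta=[Mf(\tilde x)]^{-1/2}=e^{-sN/2+o(N)}$. Then $M\delta^2f(\tilde x+\delta\,\cdot)$ converges to $1$ locally in $L^1$. Since $Nw\ll\delta$, the smoothing and the shift by $wZ$ do not affect the vague limit. Equation (B3) restores the atypical configurations. This proves Proposition 3. ∎

### 2. Fractal phase: revealing the modes

Let $cs<1$, so that $d<2$ and $\tau>s/2$. Write $t_j=-\log a_j$. Fix

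$$\tau<\tau_1<\tau_2<\min(1,u_0),\qquad 0<\eta<(2\tau-s)/3.$$

Let $\mathcal H$ be generated by $\mathcal G$, $B$, $a_B^0$, $g'$, $g_{B^c}$, and $Y$. Given $\mathcal H$, the $t_j$ with $j\in A\setminus B$ are independent and uniform on intervals $(l_j,L_j)$. Here $l_j=O(\log N)$, and $L_j$ now denotes the shifted and truncated endpoint. The configuration $\bar n$ has law $\mu$ and is independent of these $t_j$.

Reveal the triples $(j,t_j,\bar n_j)$ in order of increasing $t_j$. Write $\bar n_{\le t}$ for the occupations revealed by time $t$, and $\mu_t$ for the conditional law of the others. We need three facts.

**Arrival rates.** The function $u\mapsto N^{-1}\sum_j\mathbb P(t_j\le uN\mid\mathcal H)$ is concave for $u>C\log N/N$, and it converges to $F$ on $(0,1)$. Its derivatives therefore converge wherever $F$ is differentiable. Summing over $A\setminus B$, we get

$$\sum_{L_j>uN}\frac1{L_j-l_j}\to c\qquad\text{for each }0<u\le\tau_2. \tag{C1}$$

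Mode $j$ arrives at rate $\mathbb 1_{\{t_j>t\}}/(L_j-t)$, which is a nonnegative supermartingale for $t>l_j$. By Eq. (C1) and the maximal inequality, the modes with $L_j\le\tau_2N$ have total rate $o(1)$ throughout $[\eta N,\tau_1N]$.

On that interval, the other rates are independent martingales of size $O(1/N)$. Doob's inequality shows that their sum is uniformly $c+o(1)$.

**Conditional occupations.** Given the order of the modes, $\Pi(\bar n_{\le t})/\mu(\bar n_{\le t})$ is a nonnegative supermartingale starting at one. Together with Eq. (B1), this gives, whp and for all $t$,

$$N^{-1}\le\frac{\mu(\bar n_{\le t})}{\Pi(\bar n_{\le t})}\le N^C,\qquad\mu_t\le N^C\Pi. \tag{C2}$$

The relative entropy of $\mu_t$ with respect to $\Pi$ is thus $O(\log N)$. Relative entropy with respect to a product measure is superadditive, and for $t\le\tau_1N$ at least $\alpha N$ modes are unrevealed. For fixed $k$, the $k$-mode marginals of $\mu_t$ therefore have average relative entropy $O(\log N/N)$.

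**Restarting.** Condition on the past at a stopping time $T$ that lies whp in $[\eta N,(\tau+\tau_1)N/2]$. The unrevealed $t_j$ in $A\setminus B$ are independent and uniform on $(T,L_j)$. Over any bounded time interval, their arrivals converge to a Poisson process of rate $c$.

Apart from the modes of total rate $o(1)$, each $k$-set arrives with probability $O(N^{-k})$. By the entropy bound and Pinsker's inequality, the $\mu_T$-marginal on the arriving modes converges in total variation to the product Bernoulli law. Finally, for fixed $R$, the sum $\sum_{t_j>T+R}e^{T-t_j}$ has conditional mean at most $(c+o(1))e^{-R}+o(1)$.

### 3. Fractal phase: convergence

Define

$$\Phi(t)=t-\log\mu(\bar n_{\le t}),\qquad\vartheta=\inf\{t:\Phi(t)>\log M\},\qquad\delta=e^{-\vartheta}.$$

Equation (C2), Lemma 1(ii), and the law of large numbers for $\bar n$ give $\Phi(t)=t+sNF(t/N)+o(N)$ uniformly. Hence $\vartheta=\tau N+o(N)$.

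Fix a large $K$. Let $T$ be the first passage time of $\Phi$ above $\log M-K$, and put $\Delta=\log M-\Phi(T)$. Let $\mathsf m_N'$ be the part of $\mathsf m_N$ coming from configurations that agree with $\bar n$ up to time $T$. Explicitly,

$$\mathsf m_N'(I)=e^{\Delta-(\vartheta-T)}\,\mu_T\Big\{\sum_{t_j>T}(n_j-\bar n_j)e^{\vartheta-t_j}\in I\Big\}.$$

By the restarting property and Eq. (5), the conditional law of $\mathsf m_N'$ approaches that of $\mathsf m^\Delta$, uniformly for $0\le\Delta\le K$.

We claim that for each $L$ and $\varepsilon>0$, and all sufficiently large $K$, with probability at least $1-\varepsilon-o(1)$,

$$\Delta\ge K/2-1,\qquad(\mathsf m_N-\mathsf m_N')[-L,L]\le\varepsilon. \tag{C3}$$

*Step 1: a bound on the growth of $\Phi$.* Choose $d<d_1<d_2<2$. For $0<\beta<1$, the process $e^{\beta\Phi(t)}$ has compensator rate

$$\beta+c\big[\nu^{1-\beta}+(1-\nu)^{1-\beta}-1\big]+o(1)=\beta d+O(\beta^2)+o(1)$$

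on $[\eta N,\tau_1N]$, as long as the estimates of Appendix C.2 hold. For small $\beta$, the process $e^{\beta[\Phi(t)-d_1t]}$, stopped when they fail, is a supermartingale.

For integers $k\ge\eta N$, write $\Delta_k=\log M-\Phi(k)$. Given the past at $k$, the probability of reaching $\log M$ within time $\Delta_k/d_2$, before stopping, is at most $e^{-\beta'\Delta_k}$, where $\beta'=\beta(1-d_1/d_2)$. The sequence $\Delta_k$ decreases by at least one per step. Thus, with probability $1-O(e^{-\beta'K})-o(1)$,

$$\vartheta-k\ge\Delta_k/d_2\qquad\text{whenever }k\ge\eta N\text{ and }\Delta_k\ge K. \tag{C4}$$

Taking $k=\lceil T\rceil-1$ gives $\Delta\ge\vartheta-T\ge K/2-1$.

*Step 2: early disagreements.* Suppose that $n$ differs from $\bar n$ on a mode with $t_j^0\le\eta N+2$. Put $\delta_1=e^{-(\tau-\eta)N}$. The noise $g'$ bounds the probability of $|x(n)-x(\bar n)|\le\delta_1$ by $C\delta_1e^{\eta N}/\epsilon$. By Markov's inequality, whp all such configurations contribute at most

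$$e^{o(N)}M\delta_1^2e^{\eta N}=e^{(s-2\tau+3\eta)N+o(N)}=o(1)$$

to $\mathsf m_N[-L,L]$.

*Step 3: later disagreements.* Condition on $\mathcal H$, $\bar n$, and all the integers $\lceil t_j\rceil$. This fixes every $\Delta_k$ and the last integer $k_*$ with $\Delta_{k_*}\ge0$. We have $k_*\le\vartheta\le k_*+1$.

By Eq. (C1), whp no mode arriving in $[\eta N,\tau_1N]$ has $L_j<\lceil t_j\rceil$. The arrival times in this range are then independent and uniform on their unit intervals.

Consider the configurations that first differ from $\bar n$ during $(k,k+1]$. Their $\mu$-mass is at most $\mu(\bar n_{\le k})=e^{k-\Phi(k)}$. A decay rate in this block has conditional density at most $e^{k+1}$. Each such configuration therefore satisfies $|x(n)-x(\bar n)|\le Le^{-k_*}$ with probability at most $2Le^{k+1-k_*}$. Their contribution to $\mathsf m_N[-L,L]$ has conditional mean at most

$$2eL\exp\big[\Delta_k-2(k_*-k)\big].$$

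Only blocks with $\Delta_k\ge K$ contribute to $\mathsf m_N-\mathsf m_N'$. On the event (C4), they satisfy $\Delta_k\le d_2(k_*-k+1)$ and $k_*-k\ge K/2-1$. The sum of the bounds is then at most $CLe^{-(2-d_2)K/2}$. Markov's inequality completes the proof of Eq. (C3).

*Step 4: existence of the limit.* Steps 1 and 3 apply equally to $\Phi_*$, with $h$ in place of $\log M$ and blocks $k\ge0$. Uniformly in $h\ge K$, the law of $\mathsf m^h$ is thus close to that of an independent copy of $\mathsf m^{K-O}$, where $O$ is the overshoot of $\Phi_*$ above $h-K$. The error tends to zero as $K\to\infty$.

The process $\Phi_*$ is a subordinator with positive drift and finite mean. Its overshoot converges in law as the level tends to infinity [19]. Moreover, $h\mapsto\mathsf m^h$ is almost surely continuous. The laws of $\mathsf m^h$ are therefore Cauchy in the Prokhorov metric built on a complete metric for the vague topology. They converge to the law of a random measure $\mathsf m$.

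Letting first $N\to\infty$ and then $K\to\infty$ in Eq. (C3) shows that $\mathsf m_N$ converges to $\mathsf m$.

Finally, keep only those $\omega$ in Eq. (5) that agree with $\bar\omega$ up to time $\vartheta_h$. This shows that $\mathsf m^h[-L,L]\ge\min(\nu,1-\nu)$ with probability at least $1-c/L$. Hence $\mathsf m\ne0$ almost surely.

### 4. The logarithmic moment

Let $\rho_*$ be the $\mathbb P_\omega$-law of $\sum_i(\omega_i-\bar\omega_i)e^{-t_i}$. Let $e^{-\Psi(u)}$ be the radius of the centered disk of $\rho_*(dx)\,dy$-mass $e^{-u}$. Define $\Psi_\infty(u)$ in the same way from $\mathsf m(dx)\,dy$. These radii are well defined, because the mass of a disk is continuous, unbounded, and strictly increasing once it is positive.

By the scaling in Eq. (5), the process $u\mapsto\Psi(h+u)-\vartheta_h$ converges to $\Psi_\infty$ in finite-dimensional distributions as $h\to\infty$. Shifting $h$ shows that $\Psi_\infty$ has stationary, nonnegative increments.

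The variables $\Psi(h)-\vartheta_h$ converge in law. Since $\Phi_*$ has mean slope $d$ and bounded jumps, $(\vartheta_{h+u}-\vartheta_h)/u\to1/d$ in probability as $u\to\infty$, uniformly in $h$. Hence $\Psi_\infty(u)/u\to1/d$ in probability. Birkhoff's theorem for nonnegative stationary sequences now gives

$$\mathbb E\big[\Psi_\infty(u+w)-\Psi_\infty(u)\big]=w/d\qquad(w>0).$$

Consider the centered disks through the two nearest Poisson points. Their masses are the first two arrivals $G_1<G_2$ of a unit Poisson process independent of $\mathsf m$, and $G_1/G_2$ is uniform on $(0,1)$. Therefore,

$$\langle-\log r\rangle=\mathbb E\big[\Psi_\infty(-\log G_1)-\Psi_\infty(-\log G_2)\big]=\frac1d\,\mathbb E\log\frac{G_2}{G_1}=\frac1d.$$

This completes the proof of Proposition 4. ∎
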